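# Nonparametric Modern Hopfield Models by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a self-contained proof of the theorem on which Hu, Chen, Wu, Ruan and Liu build their nonparametric modern Hopfield models. The theorem expresses the weights learned by a capped support vector regression (SVR) through its dual multipliers. The usual derivation rests on the Karush–Kuhn–Tucker (KKT) theorem or on strong duality. Ours completes one square and evaluates the resulting identity along a line segment. It uses no optimization theorem, derivative or constraint qualification, and it holds for every mask and every Hilbert feature space. We also give short proofs of the softmax form of the retrieval map, the retrieval error bound and the capacity bound. These three further results need corrections or an explicit hypothesis, which we supply.

## 1 Introduction

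This paper simplifies the foundation of nonparametric modern Hopfield models (Hu et al., 2025). In these models, a memory is obtained by regressing stored patterns on noisy copies of themselves. Theorem 3.1 of Hu et al. identifies the solution: each row of the optimal weight matrix is a combination of training features, with differences of dual multipliers as coefficients. Their dense, sparse-structured, linear and random feature models are all derived from this formula, so we regard it as their main theorem.

Their proof writes down a Lagrangian and sets its derivatives to zero. Three points deserve attention.

- **(P1) Reliance on Duality Theory.** The calculation minimizes the Lagrangian. That its output is feasible and optimal for the constrained problem is the substance of the theorem, and this step is left to KKT theory.
- **(P2) Scope of the Calculation.** The regression caps one family of slack variables, but the Lagrangian has no term for this cap. The softmax application also needs infinitely many features.
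- **(P3) Later Statements.** Two later theorems of Hu et al. are false as printed, and the proof of their capacity bound uses an unstated condition on the radius.

**Overview of Results.** For **(P1)**, we start at a dual optimum. Moving the multipliers a distance $t$ changes the minimizing weights by $O(t)$, so keeping the old weights costs only $O(t^2)$. This forces the old weights to be feasible and optimal (Theorem 3.1). For **(P2)**, the argument retains the cap and never refers to dimension. For **(P3)**, we prove corrected statements and give counterexamples to the two printed theorems.

**Contributions.**

- We prove the main theorem at full strength from the definitions. Existence and uniqueness of the primal weights, and the absence of a duality gap, follow from the same inequality.
- The theorem takes the multipliers as given. We show separately that they exist whenever the regression is feasible (Proposition 3.1).
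- We derive the sparse-structured model and its error and capacity bounds in corrected form (Theorems 3.2 and 4.1, Proposition 4.1).

**Notations.** We write $[M]=\{1,\dots,M\}$, $s_+=\max(s,0)$, and $x[i]$ for the $i$-th coordinate of $x$. For a real Hilbert space $\mathcal H$, a weight matrix is a tuple $W=(w_1,\dots,w_d)\in\mathcal H^d$ with $\|W\|^2=\sum_i\|w_i\|^2$. This is the norm that Hu et al. use in their Lagrangian.

**Organization.** Section 2 fixes the setting. Section 3 states the main theorem and applies it to softmax features. Section 4 treats retrieval error and capacity. Appendix B contains all proofs, and Appendix C the counterexamples.

### 1.1 Related Work

**Support Vector Expansions.** The closest precursor of Hu et al. is Nguyen et al. (2023), who derive attention from SVR. Both use the saddle point derivation presented by Smola and Schölkopf (2004). Other routes pass through subdifferential calculus (De Vito et al., 2004), Fenchel duality (Rifkin and Lippert, 2007), or convex separation under a Slater condition (Nam et al., 2025). The projection proof of the representer theorem (Schölkopf et al., 2001) is elementary, but it only places the weights in the span of the features. It does not identify the coefficients. Unser (2026, Theorem 4.1) treats the dual directly in Hilbert space, for equality constraints.

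**Origins of the Argument.** Recovering a primal solution of a quadratic program from a dual one goes back to Hildreth (1957) and Dorn (1960). Dorn's proof uses linear programming duality. Perturbing a maximin point along a segment is a device we recall from proofs of the minimax theorem for strictly convex–concave payoffs (see Karlin, 1959). There one needs compactness and continuity of the best response. Here an exact quadratic identity replaces both. Proposition 3.1 is a case of the attainment theorem of Frank and Wolfe (1956), and we prove it by Carathéodory's elimination of linear dependencies. These devices are classical. Our contribution is the short proof assembled from them.

**Retrieval and Capacity.** Section 4 follows the plan of Ramsauer et al. (2021, Theorems 3 and 5): bound the softmax weight of the wrong patterns, then control the smallest angle between random patterns. Hu et al. (2023) and Santos et al. (2024) obtain related bounds for sparse transformations.

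## 2 Background: Masked Softmax Retrieval

Let $\xi_1,\dots,\xi_M\in\mathbb R^d$ be the memory patterns, and put $m=\max_\mu\|\xi_\mu\|$. Each pattern has a noisy key $z_\mu=\xi_\mu+\delta\xi_\mu$. A *mask* is a nonempty set $\mathcal M\subseteq[M]$, of size $k$.

**Retrieval.** For $\beta>0$, define

$$
h(x)=\sum_{\mu\in\mathcal M}e^{\beta\langle z_\mu,x\rangle},\qquad
p_\mu(x)=\frac{e^{\beta\langle z_\mu,x\rangle}}{h(x)},\qquad
\mathcal T_{\rm Sparse}(x)=\sum_{\mu\in\mathcal M}p_\mu(x)\,\xi_\mu .
$$

With $\mathcal M=[M]$ and $z_\mu=\xi_\mu$, this is the update of Ramsauer et al. (2021).

**Storage.** The pattern $\xi_\mu$ is *stored at radius $R$* if $\mathcal T_{\rm Sparse}$ maps the closed ball of radius $R$ about $\xi_\mu$ into itself.

## 3 The Nonparametric Construction

**High-Level Overview.**

- Section 3.1 writes out the regression and its dual, and states the main theorem for an arbitrary feature map.
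- Section 3.2 specializes to exponential features.

### 3.1 Retrieval Dynamics

Fix a feature map $\Phi:\mathbb R^d\to\mathcal H$. The weights $W$ define the map $x\mapsto(\langle w_i,\Phi(x)\rangle)_{i\in[d]}$. Index the scalar observations by $j=(\mu,i)\in\mathcal M\times[d]$. Let $A_j\in\mathcal H^d$ have $\Phi(z_\mu)$ in row $i$ and zero in the other rows. The residuals are

$$
r_j=r_j(W)=\xi_\mu[i]-\langle A_j,W\rangle .
$$

**Primal Problem.** Given a penalty $C\ge0$, a margin $\epsilon'>0$ and a tolerance $\epsilon>0$, put $\tau=\epsilon/\sqrt d-\epsilon'$. The regression of Hu et al. is

$$
\min_{W,\eta,\tilde\eta}\ \tfrac12\|W\|^2+C\sum_j(\eta_j+\tilde\eta_j)
\quad\text{subject to}\quad
\begin{cases}
r_j\le\epsilon'+\eta_j,\quad -r_j\le\epsilon'+\tilde\eta_j,\\
0\le\eta_j\le\tau,\quad \tilde\eta_j\ge0 .
\end{cases}
\tag{3.1}
$$

We assume $\tau\ge0$, since otherwise nothing is feasible. Taking the smallest admissible slacks turns (3.1) into the minimization of

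$$
P(W)=
\begin{cases}
\tfrac12\|W\|^2+C\sum_j\big[(r_j-\epsilon')_++(-r_j-\epsilon')_+\big]&\text{if } r_j-\epsilon'\le\tau\text{ for all }j,\\
+\infty&\text{otherwise.}
\end{cases}
$$

**Dual Problem.** Attach multipliers $\alpha_j,\tilde\alpha_j\ge0$ to the two residual constraints, and write $\lambda=(\alpha,\tilde\alpha)$. The slacks enter the Lagrangian through $(C-\alpha_j)\eta_j+(C-\tilde\alpha_j)\tilde\eta_j$. Over their ranges, this has infimum $-\tau(\alpha_j-C)_+$ if $\tilde\alpha_j\le C$, and $-\infty$ otherwise. What remains is

$$
L(W,\lambda)=\tfrac12\|W\|^2+\sum_j\Big[\alpha_j(r_j-\epsilon')-\tau(\alpha_j-C)_++\tilde\alpha_j(-r_j-\epsilon')\Big]
\tag{3.2}
$$

on the convex set $\Lambda=\{\lambda:\alpha_j\ge0,\ 0\le\tilde\alpha_j\le C\text{ for all }j\}$. The function $L$ is concave in $\lambda$. The dual problem is

$$
\max_{\lambda\in\Lambda}D(\lambda),\qquad D(\lambda)=\inf_W L(W,\lambda).
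\tag{3.3}
$$

We also write $\alpha_\mu[i]$ for $\alpha_{(\mu,i)}$, and likewise for $\tilde\alpha$.

> **Theorem 3.1 (Support Vector Expansion).** Let $\lambda^\star=(\alpha,\tilde\alpha)$ be any solution of the dual problem (3.3). Then (3.1) has a unique optimal weight matrix $W^\star$, whose rows are
> $$
> w_i^\star=\sum_{\mu\in\mathcal M}\big(\alpha_\mu[i]-\tilde\alpha_\mu[i]\big)\,\Phi(\xi_\mu+\delta\xi_\mu).
> $$
> Moreover, $P(W^\star)=D(\lambda^\star)$.

*Proof Sketch.* Let $W_\lambda=\sum_j(\alpha_j-\tilde\alpha_j)A_j$. Completing the square gives $L(W,\lambda)=D(\lambda)+\frac12\|W-W_\lambda\|^2$. Hence the concave function $L(W_{\lambda^\star},\cdot)$ can rise at most quadratically away from $\lambda^\star$, and so cannot rise at all. Its supremum is $P(W_{\lambda^\star})$, which therefore equals $D(\lambda^\star)$. The full argument is in Appendix B.1. ∎

The case $\mathcal M=[M]$ contains Theorem 3.1 of Hu et al. The next result shows that the hypothesis excludes no feasible instance.

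> **Proposition 3.1 (Existence of Multipliers).** If (3.1) is feasible, then (3.3) has a solution.

*Proof.* Appendix B.2. ∎

**Remark 3.1 (Multipliers for the Slack Bounds).** Giving the slack bounds their own multipliers yields the same optimal $(\alpha,\tilde\alpha)$. Let $\sigma_j,\tilde\sigma_j,\gamma_j\ge0$ correspond to $\eta_j\ge0$, $\tilde\eta_j\ge0$ and $\eta_j\le\tau$. A finite dual value requires $\alpha_j+\sigma_j-\gamma_j=C=\tilde\alpha_j+\tilde\sigma_j$. The cap contributes $-\tau\gamma_j$, which is maximized at $\gamma_j=(\alpha_j-C)_+$. This recovers (3.2). The multiplier $\gamma_j$ cannot be omitted (Example C.1).

### 3.2 Dense and Sparse-Structured Models

Let $\mathcal T_{\rm SVR}$ be the map defined by $W^\star$. As in Nguyen et al. (2023) and Appendix D.2 of Hu et al., take

$$
\Phi(x)=\frac{\bar\Phi(x)}{h(x)},\qquad
\bar\Phi(x)=\Bigg(\prod_{i=1}^d\frac{(\sqrt\beta\,x[i])^{\ell_i}}{\sqrt{\ell_i!}}\Bigg)_{\ell_1,\dots,\ell_d\ge0}.
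\tag{3.4}
$$

> **Theorem 3.2 (Softmax Form).** With the features (3.4), problem (3.1) is feasible, and every dual solution gives
> $$
> \mathcal T_{\rm SVR}(x)=\sum_{\mu\in\mathcal M}p_\mu(x)\,v_\mu,\qquad v_\mu=\frac{\alpha_\mu-\tilde\alpha_\mu}{h(z_\mu)} .
> $$
> Let $\rho=\max_{\mu\in\mathcal M}\|\mathcal T_{\rm SVR}(z_\mu)-\xi_\mu\|$ and $q=\max_{\mu\in\mathcal M}(1-p_\mu(z_\mu))$. If $q<\frac12$, then
> $$
> \sup_x\|\mathcal T_{\rm SVR}(x)-\mathcal T_{\rm Sparse}(x)\|\le\frac{\rho+2mq}{1-2q}.
> $$

*Proof.* Appendix B.3. ∎

**Remark 3.2 (Learned Values and Stored Patterns).** Lemma 3.1 and Theorem 3.2 of Hu et al. assert the formula with $\xi_\mu$ in place of $v_\mu$. Their proof obtains this by redefining $\xi_\mu$ to be $v_\mu$. For the original patterns the equality is false (Example C.2). The second part of Theorem 3.2 shows that it holds approximately when the training error is small and the keys are well separated.

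## 4 Theoretical Analysis

We now bound the retrieval error and the capacity of $\mathcal T_{\rm Sparse}$. For $k=1$ this map returns its only pattern exactly, so assume $2\le k\le M$.

### 4.1 Retrieval Error

> **Theorem 4.1 (Sparsity-Dependent Error).** For every $\mu\in\mathcal M$ and $x\in\mathbb R^d$,
> $$
> \|\mathcal T_{\rm Sparse}(x)-\xi_\mu\|\le2m(k-1)\exp\Big(-\beta\min_{\nu\in\mathcal M\setminus\{\mu\}}\langle z_\mu-z_\nu,x\rangle\Big).
> $$

*Proof.* Appendix B.4. ∎

**Remark 4.1 (Comparison with the Printed Bound).** Take $z_\mu=\xi_\mu$. Since $2(k-1)\le M+k-2$, Theorem 4.1 implies the bound derived in Appendix D.4 of Hu et al., and it removes the dependence on $M$. The statement of their Theorem 4.1 has $\langle\xi_\mu,\xi_\nu\rangle$ where their proof has $\langle x,\xi_\nu\rangle$. That version is false (Example C.3).

### 4.2 Memory Capacity

In this subsection $z_\mu=\xi_\mu$. The separation of $\xi_\mu$ is $\Delta_\mu=\min_{\nu\ne\mu}\langle\xi_\mu-\xi_\nu,\xi_\mu\rangle$.

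> **Lemma 4.1 (Well-Separation).** Let $\mu\in\mathcal M$ and $R>0$. The pattern $\xi_\mu$ is stored at radius $R$ if
> $$
> \Delta_\mu\ge\frac1\beta\ln\frac{2m(k-1)}{R}+2mR .
> $$

*Proof.* Appendix B.4. ∎

> **Proposition 4.1 (Capacity).** Let $d\ge2$, $0<p<1$ and $0<R\le\min\{m,1/(2m\beta)\}$. With $W_0$ the principal branch of the Lambert function, put
> $$
> a=\frac4{d-1}\Big(1+\ln\frac{m(\sqrt p+k-1)}R\Big),\qquad b=\frac{4m^2\beta}{5(d-1)},\qquad c=\frac b{W_0(be^a)} .
> $$
> Draw $M\le\sqrt p\,c^{(d-1)/4}$ patterns independently and uniformly from the sphere of radius $m$. With probability at least $1-p$, their balls of radius $R$ are disjoint, and every mask of size $k$ stores all its patterns at radius $R$.

*Proof.* Appendix B.5. ∎

**Remark 4.2 (The Radius).** The constants are those of Proposition 4.1 of Hu et al. Their proof treats $R$ as deterministic and replaces $2mR$ by $1/\beta$. We have made this a hypothesis. The bound $R\le m$ holds automatically under their definition of $R$.

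## 5 Conclusion and Discussion

The support vector expansion behind nonparametric modern Hopfield models follows from a completed square and concavity along a segment.

**Comparison with Existing Proofs.** The usual derivation is short once KKT theory is granted. A complete version must also obtain a primal minimizer, prove a multiplier rule or strong duality, and cover infinite-dimensional features. Appendix B.1 replaces all of these steps by two chains of inequalities. It cites no result and does not depend on Proposition 3.1.

**Extensions.** The proof applies to any Lagrangian $\frac12\|W\|^2-\langle W_\lambda,W\rangle+g(\lambda)$ on a convex set of multipliers, where $W_\lambda$ is linear, $g$ is finite and concave, and $P=\sup_\lambda L$. This includes uncapped SVR and hinge loss classification, both without an intercept.

**Limitations.** These are collected in Appendix A.

## Impact Statement

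This paper concerns proofs for existing models and introduces no new system or dataset.

## References

- De Vito, E., Rosasco, L., Caponnetto, A., Piana, M., and Verri, A. Some properties of regularized kernel methods. *JMLR* 5, 2004.
- Dorn, W. S. Duality in quadratic programming. *Quart. Appl. Math.* 18:155–162, 1960.
- Frank, M. and Wolfe, P. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* 3:95–110, 1956.
- Hildreth, C. A quadratic programming procedure. *Naval Res. Logist. Quart.* 4:79–85, 1957.
- Hu, J. Y.-C., Yang, D., Wu, D., Xu, C., Chen, B.-Y., and Liu, H. On sparse modern Hopfield model. *NeurIPS*, 2023. arXiv:2309.12673.
- Hu, J. Y.-C., Chen, B.-Y., Wu, D., Ruan, F., and Liu, H. Nonparametric modern Hopfield models. *ICML*, 2025. arXiv:2404.03900. (Cited as "Hu et al." when no year is given.)
- Karlin, S. *Mathematical Methods and Theory in Games, Programming, and Economics.* Addison-Wesley, 1959.
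- Nam, N. M., Sandine, G., and Tran-Dinh, Q. Lagrange multipliers and duality with applications to constrained support vector machine. arXiv:2501.01082, 2025.
- Nguyen, T. M., Nguyen, T., Ho, N., Bertozzi, A. L., Baraniuk, R. G., and Osher, S. J. A primal-dual framework for transformers and neural networks. *ICLR*, 2023. arXiv:2406.13781.
- Ramsauer, H., et al. Hopfield networks is all you need. *ICLR*, 2021. arXiv:2008.02217.
- Rifkin, R. M. and Lippert, R. A. Value regularization and Fenchel duality. *JMLR* 8:441–479, 2007.
- Santos, S., Niculae, V., McNamee, D., and Martins, A. F. T. Sparse and structured Hopfield networks. *ICML*, 2024. arXiv:2402.13725.
- Schölkopf, B., Herbrich, R., and Smola, A. J. A generalized representer theorem. *COLT*, 2001.
- Smola, A. J. and Schölkopf, B. A tutorial on support vector regression. *Statistics and Computing* 14:199–222, 2004.
- Unser, M. Splines and operators: Part II, Resolution of inverse problems. arXiv:2610.14920, 2026.

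# Supplementary Material

## A Limitations

The proof of Theorem 3.1 needs the quadratic penalty to cover every regression parameter, as it does in (3.1). An unpenalized intercept would require another step.

Theorems 3.2 and 4.1 are corrected versions of the corresponding statements of Hu et al., and Proposition 4.1 concerns a fixed radius. We do not prove or use their Corollaries 4.1.1 and 4.1.3, on pointwise comparison with the dense model and on convergence of iterates.

## B Proofs of Main Text

### B.1 Theorem 3.1

*Proof.* For $\lambda=(\alpha,\tilde\alpha)\in\Lambda$, put $W_\lambda=\sum_j(\alpha_j-\tilde\alpha_j)A_j$. We read two identities off (3.2).

First, $L(W,\lambda)=\frac12\|W\|^2-\langle W_\lambda,W\rangle+L(0,\lambda)$. Completing the square gives

$$
L(W,\lambda)=D(\lambda)+\tfrac12\|W-W_\lambda\|^2 .
\tag{B.1}
$$

Second, the term of (3.2) in $\alpha_j$ has slope $r_j-\epsilon'$ on $[0,C]$ and slope $r_j-\epsilon'-\tau$ beyond $C$. Its supremum is $C(r_j-\epsilon')_+$ if $r_j-\epsilon'\le\tau$, and $+\infty$ otherwise. The term in $\tilde\alpha_j\in[0,C]$ has supremum $C(-r_j-\epsilon')_+$. Hence

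$$
\sup_{\lambda\in\Lambda}L(W,\lambda)=P(W).
\tag{B.2}
$$

Now *define* $W^\star=W_{\lambda^\star}$. Its rows are those in the statement, and $L(W^\star,\lambda^\star)=D(\lambda^\star)$. Take $\lambda\in\Lambda$ and $0<t\le1$, and let $\lambda_t=(1-t)\lambda^\star+t\lambda$. We apply in turn concavity of $L(W^\star,\cdot)$, identity (B.1), and maximality of $D(\lambda^\star)$:

$$
\begin{aligned}
(1-t)D(\lambda^\star)+tL(W^\star,\lambda)
&\le L(W^\star,\lambda_t)\\
&=D(\lambda_t)+\tfrac{t^2}2\|W^\star-W_\lambda\|^2\\
&\le D(\lambda^\star)+\tfrac{t^2}2\|W^\star-W_\lambda\|^2 .
\end{aligned}
$$

Subtract $(1-t)D(\lambda^\star)$, divide by $t$, and let $t\to0$. This gives $L(W^\star,\lambda)\le D(\lambda^\star)$ for all $\lambda\in\Lambda$. By (B.2) and (B.1), every $W$ therefore satisfies

$$
P(W^\star)\le D(\lambda^\star)=L(W,\lambda^\star)-\tfrac12\|W-W^\star\|^2\le P(W)-\tfrac12\|W-W^\star\|^2 .
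$$

Thus $P(W^\star)$ is finite and $W^\star$ is the unique minimizer of $P$. Taking $W=W^\star$ gives $P(W^\star)=D(\lambda^\star)$. ∎

### B.2 Proposition 3.1

*Proof.* Choose $U$ with $P(U)<\infty$. By (B.1) and (B.2),

$$
D(\lambda)+\tfrac12\|U-W_\lambda\|^2\le P(U).
$$

So the continuous function $D(\lambda)=L(0,\lambda)-\frac12\|W_\lambda\|^2$ is bounded above. Also, $W_\lambda$ is bounded on the set $\{D\ge0\}$, which contains $\lambda=0$.

Let $S=\{j:\alpha_j>C\}$, and call $\lambda$ *reduced* if $(A_j)_{j\in S}$ is linearly independent. If $\lambda$ is not reduced, choose $u\ne0$ supported on $S$ with $\sum_ju_jA_j=0$. Replace $\alpha$ by $\alpha+tu$, with $t$ in the closed interval

$$
I=\{t:\alpha_j+tu_j\ge C\text{ for all }j\in S\},\qquad 0\in I\ne\mathbb R .
$$

On $I$, the matrix $W_\lambda$ is constant, so $D$ is affine. Being bounded above, $D$ is maximized on $I$ at a finite endpoint, where $S$ is smaller. Repeating this step makes $\lambda$ reduced without decreasing $D$.

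The reduced points with $D\ge0$ form a bounded set. Indeed, fix one of the finitely many sets $S$. All coordinates other than $(\alpha_j)_{j\in S}$ lie in $[0,C]$, so $\sum_{j\in S}\alpha_jA_j$ is bounded. Linear independence then bounds these $\alpha_j$ as well.

The closure of this set is a nonempty compact subset of $\Lambda$. A maximizer of $D$ on it maximizes $D$ on all of $\Lambda$. ∎

### B.3 Theorem 3.2

*Proof.* Multiplying $d$ absolutely convergent series gives

$$
\langle\bar\Phi(x),\bar\Phi(y)\rangle=\prod_{i=1}^d\sum_{\ell\ge0}\frac{(\beta\,x[i]\,y[i])^\ell}{\ell!}=e^{\beta\langle x,y\rangle}.
$$

In particular, the features are square-summable and $\langle\bar\Phi(z_\mu),\Phi(x)\rangle=p_\mu(x)$. The row $t\sum_{\mu\in\mathcal M}\bar\Phi(z_\mu)$ thus represents the constant function $t$. Using it in every row, with $t$ large, gives a feasible $W$. Proposition 3.1 supplies multipliers, and Theorem 3.1 yields

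$$
\mathcal T_{\rm SVR}(x)=\sum_{\mu\in\mathcal M}\frac{\alpha_\mu-\tilde\alpha_\mu}{h(z_\mu)}\,\langle\bar\Phi(z_\mu),\Phi(x)\rangle=\sum_{\mu\in\mathcal M}p_\mu(x)\,v_\mu .
$$

For the second claim, let $E=\max_{\nu\in\mathcal M}\|v_\nu-\xi_\nu\|$, attained at $\mu$. The difference

$$
F(x)=\mathcal T_{\rm SVR}(x)-\mathcal T_{\rm Sparse}(x)=\sum_{\nu\in\mathcal M}p_\nu(x)(v_\nu-\xi_\nu)
$$

has norm at most $E$ everywhere. At $x=z_\mu$, the term $\nu=\mu$ has weight at least $1-q$. Therefore

$$
(1-2q)E\le\|F(z_\mu)\|\le\rho+\|\mathcal T_{\rm Sparse}(z_\mu)-\xi_\mu\|\le\rho+2mq .
$$

Dividing by $1-2q$ gives the bound. ∎

### B.4 Theorem 4.1 and Lemma 4.1

*Proof.* The weights sum to one and satisfy $p_\nu\le p_\nu/p_\mu$. Hence

$$
\|\mathcal T_{\rm Sparse}(x)-\xi_\mu\|
=\Big\|\sum_{\nu\in\mathcal M\setminus\{\mu\}}p_\nu(x)(\xi_\nu-\xi_\mu)\Big\|
\le2m\sum_{\nu\in\mathcal M\setminus\{\mu\}}e^{-\beta\langle z_\mu-z_\nu,x\rangle},
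$$

which proves the theorem.

For the lemma, $\|x-\xi_\mu\|\le R$ implies $\langle\xi_\mu-\xi_\nu,x\rangle\ge\Delta_\mu-2mR$ for $\nu\ne\mu$. The error is then at most $2m(k-1)e^{-\beta(\Delta_\mu-2mR)}\le R$. ∎

### B.5 Proposition 4.1

*Proof.* Put $N=c^{(d-1)/4}$. Since $2\le M\le\sqrt p\,N$, we have $N>2$ and $c>1$. The definition of $c$ gives $c(a+\ln c)=b$, which is the equality in

$$
\frac{\beta m^2}{5c}=1+\ln\frac{Nm(\sqrt p+k-1)}R\ \ge\ 1+\ln\frac{2m(k-1)}R .
\tag{B.3}
$$

Choose $\theta\in(0,\pi/2)$ with $\sin\theta=c^{-1/2}$. The angle between two patterns has density proportional to $\sin^{d-2}t$ on $[0,\pi]$. Under the substitution $\sin t=\sin\theta\,\sin u$, we have $\cos t\ge\cos u$ and hence $dt\le\sin\theta\,du$. Thus

$$
\int_0^\theta\sin^{d-2}t\,dt\le\sin^{d-1}\theta\int_0^{\pi/2}\sin^{d-2}u\,du .
$$

A given pair therefore makes an angle at most $\theta$ with probability at most $\sin^{d-1}\theta=N^{-2}$. By a union bound, all angles exceed $\theta$ with probability at least $1-M^2/N^2\ge1-p$.

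On this event, every $\mu$ satisfies

$$
\Delta_\mu\ge m^2(1-\cos\theta)\ge\tfrac12m^2\sin^2\theta=\frac{m^2}{2c}.
$$

Together with (B.3) and $2m\beta R\le1$, this verifies the condition of Lemma 4.1 for every mask of size $k$.

Finally, distinct patterns are at distance at least $\sqrt{2\min_\mu\Delta_\mu}\ge m/\sqrt c$. Since $R\le m$, (B.3) gives $\beta m^2\ge5c$. Hence $2R\le1/(m\beta)\le m/(5c)<m/\sqrt c$, and the balls are disjoint. ∎

## C Counterexamples

All three examples have $d=1$, $\mathcal M=[M]$ and $z_\mu=\xi_\mu$.

**Example C.1 (The Cap Affects the Multipliers).** Take $M=1$, $\mathcal H=\mathbb R$, $\Phi\equiv1$, $\xi_1=3$ and $C=\epsilon=\epsilon'=1$. The cap forces $w\ge2$, and the minimizer is $w^\star=2$. Thus $\alpha_1-\tilde\alpha_1=2>C$. The stationarity equations in Appendix D.1 of Hu et al. omit the cap and would require $\alpha_1\le C$.

**Example C.2 (The Learned Values Differ from the Patterns).** Take $M=2$, $\xi_1=1$, $\xi_2=2$ and the features (3.4), with any admissible $\beta,C,\epsilon,\epsilon'$. Suppose $\mathcal T_{\rm SVR}=\mathcal T_{\rm Sparse}$. The functions $p_1,p_2$ are linearly independent, so $v_1=1$ and $\alpha_1>0$. But $r_1(W^\star)=1-\mathcal T_{\rm Sparse}(1)<0$. By (3.2), setting $\alpha_1$ to zero strictly increases $L(W^\star,\cdot)$. This contradicts Appendix B.1, where $\lambda^\star$ is shown to maximize that function.

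**Example C.3 (The Printed Error Exponent).** Theorem 4.1 of Hu et al. claims the error bound

$$
m(M+k-2)\exp\Big(-\beta\big(\langle\xi_\mu,x\rangle-\max_{\nu\ne\mu}\langle\xi_\mu,\xi_\nu\rangle\big)\Big)
$$

whenever $\|x-\xi_\mu\|$ is at most half the smallest distance between patterns. Take $M=2$, $\xi_1=1$, $\xi_2=-1$, $\beta=2$, $\mu=1$ and $x=\frac12$. The bound equals $2/e^3$. The true error is $1-\tanh1=2/(1+e^2)$, which is larger.
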